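\documentclass[11pt,oneside,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithmic,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dV}{\mathrm{d}V}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}

\title{Accelerated convergence of discrete Riemannian gradient methods without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of step sizes in the Itoh--Abe discrete Riemannian gradient method, for energies with consistently ordered pairwise couplings such as those of manifold valued imaging. The single sequence $\tau_k=(k+3)/\log(k+3)$ is shown to work for every real analytic energy of this kind with compact sublevel sets, convex or not: the iterates converge to a critical point, and the energy error is $O(k^{-\beta})$ for some $\beta>2$. Bounded steps guarantee no fixed exponent above $1$. The main tool is a strengthening of the \L{}ojasiewicz gradient inequality in which the descent directions form a uniformly Lipschitz vector field. We also prove two non-asymptotic bounds for reaching a gradient of size $\varepsilon$. One is $O(\varepsilon^{-2/3})$ sweeps up to logarithms, uniformly in the data of an analytic model. The other is $O(\varepsilon^{-7/4})$ sweeps for energies of class $C^3$.

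\textbf{Keywords}: Geometric integration, discrete gradients, Riemannian manifolds, acceleration, non-convex optimization, \L{}ojasiewicz inequality, Lipschitz selection.

\textbf{Classification}: 32B20, 49M37, 65K10, 90C26, 90C56
\end{abstract}

\section{Introduction}

The defining feature of a gradient system is that its energy decreases, and one aim of geometric integration is to retain this feature after discretization. Discrete gradient methods \cite{gonzalez,mqr} retain it for every step size. In \cite{ceor}, Celledoni, Eidnes, Owren and Ringholm carry these methods over to dissipative systems on Riemannian manifolds. They build an optimization algorithm on the Itoh--Abe discrete gradient \cite{itohabe} and apply it to InSAR and DTI denoising. In these two experiments, the first of which is non-convex, the energy error decays at rates between $1/k$ and $1/k^2$, depending on the step sizes. Their article closes by asking which rates can be proved, and by what rule the steps should be chosen to accelerate the method.

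For convex energies in Euclidean space, the rate $O(1/k)$ is proved in \cite{errs}, together with linear convergence under the Polyak--\L{}ojasiewicz inequality. The rate $O(1/k^2)$ is obtained for convex energies in \cite{usm}, and for geodesically convex ones in \cite{zhou}, by adding momentum variables to the scheme. On quadratic energies the Itoh--Abe method is successive over-relaxation \cite{msz}, which is accelerated by its parameters alone when the unknowns are consistently ordered \cite{young,golubvarga}. The classical extension of this theory to nonlinear problems relies on linearization at a solution \cite{ortega}; see also \cite{oru}. Garabedian \cite{garabedian} explained the acceleration by viewing over-relaxation as a damped wave equation. In this picture the damping is $1/\tau_k$, so steps that grow like $k$ correspond to the differential equation behind Nesterov's method \cite{sbc}.

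Without convexity, the standard tool is the \L{}ojasiewicz gradient inequality for analytic functions \cite{loj}. It gives convergence of descent methods to a single point \cite{ama}, with an energy error $O(k^{-\beta})$ for some $\beta>1$ \cite{attouchbolte}. It has also been applied to second order systems with constant or slowly decaying damping \cite{bbj,haraux}. However, it bounds the gradient at each point separately. When the damping is weak, the iterates oscillate, and one must show that the gradients met along the way do not cancel. Convexity is the usual means of doing so.

The purpose of this article is to show that analyticity suffices. We prove that near any level of an analytic function, descent directions can be chosen to form a small vector field whose Lipschitz constant stays bounded (Theorem~\ref{thm:field}). This field takes the place of the field $u-u^*$ of the convex theory. The proof combines the finiteness principle of Fefferman and Shvartsman \cite{fs} with differentiation along definable curves, a device used by Kurdyka \cite{kurdyka} for the classical inequality. The idea of testing a motion against a vector field adapted to an analytic potential is known from the stability theory of mechanical systems \cite{palamodov}.

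Our main result, Theorem~\ref{thm:main}, follows. One step size sequence, containing no problem parameters, gives an energy error $o(1/k^2)$ for every analytic energy with consistently ordered pairwise couplings and a compact initial sublevel set. The curvature, the retraction, the starting point and the choice among solutions of the implicit equations are arbitrary. The scheme has no momentum variables, and the energy never increases. For one-dimensional factors, as in InSAR, it is exactly the algorithm of \cite{ceor}.

We also give two non-asymptotic bounds. One of them is the complexity $O(\varepsilon^{-7/4})$ for $C^3$ energies. This exponent is known for momentum methods in Euclidean space \cite{cdhs,lilin,ushiyamasato} and, up to logarithms, on manifolds \cite{cb}. We obtain it with a constant step size, and borrow the averaging of iterates from \cite{lilin,omt}.

The article is arranged as follows. After fixing notation, we describe the class of energies in section 2. Section 3 contains the scheme, an estimate for averaged gradients, the Lipschitz form of the \L{}ojasiewicz inequality and the convergence theorems. In section 4 we show that the exponents of the main theorem are sharp and discuss imaging problems. The last section lists open questions.

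\subsection*{Notation and preliminaries}

\begin{table}[ht]
\caption{Symbols used throughout}
\begin{center}
\begin{tabular}{c c}
Notation & Description\\ \hline
$M$ & product $M_1\times\dots\times M_N$, of dimension $n$\\
$u_i$ & the $i$th component, or \emph{atom}, of $u\in M$\\
$g$, $\|\cdot\|$, $d$ & Riemannian metric, norm and distance\\
$x\cdot y$, $|x|$ & Euclidean product and norm in a chart\\
$\grad_I V$ & part of $\grad V$ belonging to the atoms in $I$\\
$\langle \dV,X\rangle$ & derivative of $V$ along the vector field $X$
\end{tabular}
\end{center}
\end{table}

A vector field $X$ is \emph{$b$-Lipschitz} if $\|PX(q)-X(p)\|\le b\,d(p,q)$ for all $p,q$ in its domain, where $P$ is parallel transport along any minimizing geodesic from $q$ to $p$. The letter $C$ denotes constants which may change from line to line. Unless stated otherwise, they may depend on the problem but not on the step sizes or the iteration number.

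A set or map is \emph{definable} if it is given by a first order formula in $+$, $\cdot$, $<$, real constants, and restrictions of analytic functions to compact cubes. We use three standard facts \cite{vdd,vddm}.
\begin{itemize}
\item[(D1)] If $S\subset\R^p\times\R^q$ is definable, there is a definable map that selects a point from each non-empty fibre $S_\theta$, $\theta\in\R^p$.
\item[(D2)] Given finitely many definable functions on a definable set $S\subset\R^p\times\R$, there is a number $B$ such that each fibre $S_\theta$ is a union of at most $B$ points and open intervals, and on each of these intervals the functions are $C^1$ and monotone.
\item[(D3)] A definable function of $e>0$ is, for small $e$, either zero or the sum of a convergent series $\sum_{l\ge l_0}a_le^{l/q}$, with integers $l_0$ and $q\ge1$ and with $a_{l_0}\neq0$.
\end{itemize}

\section{The problem}

Let $M_1,\dots,M_N$ be complete connected Riemannian manifolds, and give $M$ the product metric. We seek critical points of an energy
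\begin{align}
V(u)=\sum_{i=1}^N V_i(u_i)+\sum_{\{i,j\}\in\mathcal E}V_{ij}(u_i,u_j) \label{eq:energy}
\end{align}
by discretizing the flow $\dot u=-\grad V(u)$, $u(0)=u^0$. Here $\mathcal E$ is the edge set of a graph on $\{1,\dots,N\}$. The following notion is due to Young \cite{young}.

\begin{definition}
The atoms are \emph{consistently ordered} if there are an integer $h\ge1$ and a function $\ell:\{1,\dots,N\}\to\{0,\dots,h\}$ such that $\ell(j)=\ell(i)+1$ for every edge $\{i,j\}$ with $i<j$.
\end{definition}

A bipartite graph is consistently ordered if one colour is numbered before the other. So is a rectangular pixel grid with nearest neighbour edges, numbered row by row: take $\ell$ to be the sum of the row and column indices. For $N\le2$, neither \eqref{eq:energy} nor the ordering restricts $V$.

We assume throughout that the atoms are consistently ordered, that the terms of \eqref{eq:energy} are $C^3$, and that
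\begin{align*}
\cS=\{u\in M:V(u)\le V(u^0)\}
\end{align*}
is compact. Each factor carries a retraction, by which we mean a smooth map $\phi:TM_i\to M_i$ with $\phi_p(0)=p$ and $d\phi_p|_0=\mathrm{id}$. When we call $V$ analytic, we mean that it is real analytic for some analytic atlas of $M$. The metric and the retractions need only be smooth.

\section{Numerical scheme}

The scheme updates one atom at a time. Given a state $u$ and an index $i$, let
\begin{align*}
f(\eta)=V(u_1,\dots,u_{i-1},\phi_{u_i}(\eta),u_{i+1},\dots,u_N),\qquad \eta\in T_{u_i}M_i .
\end{align*}
In an orthonormal basis $\{E_j\}$ of $T_{u_i}M_i$, write $\eta=\sum_j\alpha_jE_j$ and $\eta_{(j)}=\sum_{l\le j}\alpha_lE_l$. The Itoh--Abe discrete gradient of $f$ between $0$ and $\eta$ has the components
\begin{align}
\int_0^1\partial_jf(\eta_{(j-1)}+t\alpha_jE_j)\,\mathrm dt, \label{eq:IA}
\end{align}
which equal $(f(\eta_{(j)})-f(\eta_{(j-1)}))/\alpha_j$ when $\alpha_j\ne0$.

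\begin{definition}
By $\overline\nabla f(\eta)$ we denote either of the following:
\begin{itemize}
\item[(P)] the vector \eqref{eq:IA}, in a basis that diagonalizes $\nabla^2f(0)$;
\item[(S)] the mean of the vectors \eqref{eq:IA} for an arbitrary orthonormal basis and for the same basis in reverse order.
\end{itemize}
\end{definition}

\begin{algorithm}[DRG-ACCEL]\label{alg}
\begin{algorithmic}
\STATE{}
\STATE{Choose $u^0\in M$ and step sizes $\tau_k\ge1$, by default $\tau_k=(k+3)/\log(k+3)$.}
\FOR{$k=0,1,2,\dots$}
\STATE{$u=u^k$}
\FOR{$i=1,\dots,N$}
\STATE{Form $f$ from $u$ and $i$, and find any solution of $\eta_i^k=-\tau_k\overline\nabla f(\eta_i^k)$}
\STATE{$u_i=\phi_{u_i}(\eta_i^k)$}
\ENDFOR
\STATE{$u^{k+1}=u$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call the passage from $u^k$ to $u^{k+1}$ a \emph{sweep}, and write $\eta^k=(\eta^k_1,\dots,\eta^k_N)$. With (P), a sweep is a step of the algorithm DRG-OPTIM of \cite{ceor} in a particular basis, and consists of $n$ scalar equations. Variant (S) needs no derivatives, but couples the equations within an atom. For one-dimensional atoms the two variants coincide. The bound $\tau_k\ge1$ is a normalization, since $V$ may be rescaled.

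The next proposition records two standard properties; compare \cite{ceor,errs}.

\begin{proposition}
The equation $\eta=-\tau\overline\nabla f(\eta)$ has a solution for every $\tau>0$, and every solution satisfies
\begin{align}
f(\eta)-f(0)=-\|\eta\|^2/\tau. \label{eq:diss}
\end{align}
\end{proposition}
\begin{proof}
By telescoping, $g(\overline\nabla f(\eta),\eta)=f(\eta)-f(0)$, which gives \eqref{eq:diss}. Since $f$ is bounded below, the continuous field $\eta+\tau\overline\nabla f(\eta)$ points outward on large spheres. It therefore has a zero, by Brouwer's theorem.
\end{proof}

\subsection{Averaged gradients}

We first show that an update with a large step size nearly reverses the gradient of the updated atom.

\begin{proposition}\label{prop:reverse}
Let $u'$ arise from $u\in\cS$ by an update of atom $i$ with increment $\eta$ and step size $\tau\ge1$. Put $\omega=\grad_iV(u)$ and $\omega'=P\,\grad_iV(u')$, where $P$ is parallel transport from $u_i'$ to $u_i$ along a minimizing geodesic. Then
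\begin{align*}
d(u_i,u_i')+\|\omega\|+\|\omega'\|\le C\|\eta\|,\qquad
\|\omega+\omega'\|\le \frac{2\|\eta\|}{\tau}+C\|\eta\|^2 .
\end{align*}
\end{proposition}
\begin{proof}
Both states lie in $\cS$, so the left hand sides are bounded. It is therefore enough to consider $\|\eta\|\le r$ for a small fixed $r>0$. With $A=\nabla^2f(0)$, the component \eqref{eq:IA} equals
\begin{align*}
\partial_jf(0)+\sum_{l<j}A_{jl}\alpha_l+\tfrac12A_{jj}\alpha_j+O(\|\eta\|^2).
\end{align*}
In case (P) the matrix $A$ is diagonal. In case (S), averaging replaces the sum by $\frac12\sum_{l\ne j}A_{jl}\alpha_l$. In both cases $\overline\nabla f(\eta)=\nabla f(0)+\frac12A\eta+O(\|\eta\|^2)$, so that
\begin{align*}
\nabla f(0)+\nabla f(\eta)=-2\eta/\tau+O(\|\eta\|^2),\qquad \nabla f(\eta)-\nabla f(0)=O(\|\eta\|).
\end{align*}
In particular, both gradients are $O(\|\eta\|)$. Now $\nabla f(0)=\omega$ and $\nabla f(\eta)=(P\,d\phi_{u_i}|_\eta)^*\omega'$, where $P\,d\phi_{u_i}|_\eta=\mathrm{id}+O(\|\eta\|)$. For small $r$ this gives $\omega'=\nabla f(\eta)+O(\|\eta\|^2)$. The bound on the distance follows from the smoothness of $\phi$. All constants are uniform because $\cS$ is compact.
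\end{proof}

When atom $i$ is visited in sweep $k$, each neighbour $j$ has moved by at most $C\|\eta_j^k\|$ from $u_j^k$. Proposition~\ref{prop:reverse} therefore gives
\begin{align}
d(u^k,u^{k+1})+\|\grad V(u^k)\|\le C\|\eta^k\|. \label{eq:gradbound}
\end{align}

Next we rearrange the updates. Consider $J$ consecutive sweeps, numbered $k=0,\dots,J-1$, and assign the time $2k+\ell(i)$ to the update of atom $i$ in sweep $k$. Neighbours never share a time, and their updates alternate in the same order as in the algorithm. The equation for an update involves only the atom and its neighbours. We may therefore perform the updates in order of time, with the same increments. By \eqref{eq:diss}, all intermediate energies lie between the initial and the final one.

At each time $t$ with $h\le t\le 2J-1$, exactly the atoms with $\ell(i)\equiv t \pmod 2$ are updated. We call this a \emph{half-step}; its set of atoms may be empty. Thus $K+h$ sweeps contain $2K$ consecutive half-steps. Their states $z_0,\dots,z_{2K}$ will be called a \emph{window}. We use the weights
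\begin{align*}
w_t=\min\{t,2K-t\}/K^2,\qquad \sum_{t=0}^{2K}w_t=1 .
\end{align*}

\begin{proposition}\label{prop:balance}
Consider a window whose step sizes lie in $[\tau,2\tau]$, where $1\le\tau\le K$, and put $\sigma^2=\tau\,(V(z_0)-V(z_{2K}))/K$. If $X$ is a $b$-Lipschitz vector field, defined at the states of the window, and $\|X\|\le a$, then
\begin{align*}
\Big|\sum_{t=0}^{2K}w_t\langle \dV,X\rangle(z_t)\Big|\le C\Big(\frac{a\sigma}{\tau}+(a+b)\sigma^2\Big).
\end{align*}
\end{proposition}
\begin{proof}
Let $I_t$ be the set of atoms updated between $z_t$ and $z_{t+1}$, and let $\sigma_t$ be the norm of their joint increment. By \eqref{eq:diss}, $\sum_t\sigma_t^2\le2K\sigma^2$, and hence $\sum_t\sigma_t\le2K\sigma$. Put
\begin{align*}
A_t=g(\grad_{I_t}V,X)(z_t),\qquad B_t=g(\grad_{I_t}V,X)(z_{t+1}).
\end{align*}
No two atoms of $I_t$ are neighbours, so Proposition~\ref{prop:reverse} applies to each of them. Let $\omega$ and $\omega'$ collect the corresponding vectors. Then $|B_t|\le Ca\sigma_t$, and
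\begin{align*}
|A_t+B_t|&=\big|g(\omega+\omega',X(z_t))+g(\omega',PX(z_{t+1})-X(z_t))\big|\\
&\le 2a\sigma_t/\tau+C(a+b)\sigma_t^2 .
\end{align*}
The sets $I_{t-1}$ and $I_t$ are complementary, so $\langle \dV,X\rangle(z_t)=A_t+B_{t-1}$ for $0<t<2K$. Since $w_0=w_{2K}=0$,
\begin{align*}
\sum_{t=0}^{2K}w_t\langle \dV,X\rangle(z_t)=\sum_{t=0}^{2K-1}\big(w_t(A_t+B_t)+(w_{t+1}-w_t)B_t\big).
\end{align*}
The claim follows from $w_t\le1/K$, $|w_{t+1}-w_t|=1/K^2$ and $1/K\le1/\tau$.
\end{proof}

Consequently, the scheme cannot stay long in a band of energies on which $V$ increases along a small Lipschitz field.

\begin{proposition}\label{prop:band}
For every $b>0$ there is a constant $C_b$ with the following property. Let $c\in\R$, $e>0$ and $\tau\ge1$. Consider $J$ sweeps with step sizes in $[\tau,2\tau]$, starting from an iterate with $V(u^k)\le c$, and let $\cK$ contain the states of their half-steps. Suppose that $X$ is a $b$-Lipschitz field with $\|X\|\le a\le b$ and
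\begin{align*}
\langle \dV,X\rangle\ge e\quad\text{on }\ \cK\cap\{c-e\le V\le c\}.
\end{align*}
If $J\ge C_b\big(\tau+a^2/(\tau e)\big)$, then $V(u^{k+J})<c-e$.
\end{proposition}
\begin{proof}
Take $C_b\ge2h$, so that $K=J-h\ge J/2\ge\tau$. If $V(u^{k+J})\ge c-e$, the sweeps contain a window of $2K$ half-steps lying in the band, and $\sigma^2\le\tau e/K$. By Proposition~\ref{prop:balance},
\begin{align*}
e\le C'\Big(a\sqrt{\frac{e}{\tau K}}+\frac{\tau e}{K}\Big),
\end{align*}
with $C'$ depending on $b$. Hence $K\le\max\{4C'^2a^2/(\tau e),\,2C'\tau\}$, which is impossible if $C_b$ is large.
\end{proof}

\subsection{A Lipschitz form of the \L{}ojasiewicz inequality}

We must now find such fields. The obvious candidate $e\,\grad V/\|\grad V\|^2$ fails. Already for $V=x^2+y^4$, its Lipschitz constant on $\{e\le V\le2e\}$ is at least of order $e^{-1/2}$. We shall use the following theorem, which reduces the search to configurations of finitely many points.

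\begin{theorem}\label{thm:fs}
For each $n$ there is a constant $\gamma_n$ with the following property. Let $F$ assign a non-empty compact convex subset of $\R^n$ to each point of a metric space $Y$. If the restriction of $F$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection, then $F$ has a $\gamma_n\lambda$-Lipschitz selection.
\end{theorem}
\begin{proof}
This is a special case of \cite[Theorem 1.1]{fs}.
\end{proof}

We work first in a chart. Let $Q\subset\R^n$ be a compact cube near which $V$ is defined. A \emph{configuration} in $Z\subset Q$ is a tuple $(x_j)$ of $2^n$ points of $Z$, not necessarily distinct.

\begin{definition}
Vectors $\xi_j\in\R^n$ are \emph{$e$-admissible} for the configuration $(x_j)$ if, for all $i$ and $j$,
\begin{align}
\nabla V(x_j)\cdot\xi_j\ge2e,\qquad |\xi_i-\xi_j|\le9\,(|x_i-x_j|+e^2). \label{eq:adm}
\end{align}
\end{definition}

\begin{proposition}\label{prop:select}
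There is an $e_0>0$, depending only on $n$ and a bound for the $C^2$ norm of $V$ on $Q$, such that the following holds for $0<e\le e_0$ and $0<a\le1$. If every configuration in $Z\subset Q$ has $e$-admissible vectors of norm at most $a$, then there is an $18\gamma_n$-Lipschitz map $X:\R^n\to\R^n$ with $|X|\le a$, and with $\nabla V\cdot X\ge e$ on $Z$.
\end{proposition}
\begin{proof}
Let $Y$ be a maximal $e^2$-separated subset of $Z$. For $x\in Y$, put
\begin{align*}
F(x)=\{\xi\in\R^n:|\xi|\le a,\ \nabla V(x)\cdot\xi\ge2e\}.
\end{align*}
By \eqref{eq:adm}, Theorem~\ref{thm:fs} applies with $\lambda=18$. Extend the selection to $\R^n$ by Kirszbraun's theorem, and compose it with the projection onto the ball of radius $a$. For the resulting map $X$, the function $\nabla V\cdot X$ is $C$-Lipschitz on $Q$ and at least $2e$ on $Y$. It is therefore at least $2e-Ce^2\ge e$ on $Z$.
\end{proof}

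These fields can be glued. Cover a compact set $\cK\subset M$ by the interiors of finitely many cubes $Q_\nu$ in analytic charts. Choose smooth functions $\chi_\nu\ge0$, supported in these interiors, whose sum is $1$ on $\cK$. Suppose that $Z\subset M$ and that Proposition~\ref{prop:select} yields a field $X_\nu$ for each set $Z\cap Q_\nu$. Then $X=\sum_\nu\chi_\nu X_\nu$ satisfies
\begin{align}
X\text{ is $b$-Lipschitz},\qquad \|X\|\le ba,\qquad \langle \dV,X\rangle\ge e\ \text{ on }Z\cap\cK, \label{eq:glue}
\end{align}
where $b\ge1$ depends only on the metric, the charts and the $\chi_\nu$. Indeed, the covariant derivative of each $\chi_\nu X_\nu$ along a unit speed geodesic is bounded almost everywhere, and the last inequality is preserved by convex combinations.

\begin{theorem}\label{thm:field}
Let $V$ be any analytic function on a Riemannian manifold $M$, let $\cK\subset M$ be compact, and let $V^*\in\R$. There are $b\ge1$, $e_0\in(0,1)$ and $\delta\in(0,\frac12)$ such that for every $e\in(0,e_0]$ there is a $b$-Lipschitz vector field $X$ with
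\begin{align*}
\|X\|\le e^\delta,\qquad \langle \dV,X\rangle\ge e\quad\text{on }\ \cK\cap\{e\le V-V^*\le2e\}.
\end{align*}
If $V-V^*\ge\mu\,d(\cdot,u^*)^p$ near a point $u^*$, where $\mu>0$ and $p>2$, and $\cK$ is a sufficiently small neighbourhood of $u^*$, then any $\delta\in(0,1/p)$ may be taken.
\end{theorem}
\begin{proof}
Assume $V^*=0$. Fix one cube $Q$, and put $Z_e=Q\cap\{e\le V\le2e\}$.

First let $(x_j(e))$ be a configuration in $Z_e$ which depends definably on $e$, for small $e>0$. We claim that the vectors
\begin{align*}
\xi_j(e)=3e\,x_j'(e)
\end{align*}
tend to zero and are $e$-admissible for small $e$. By (D3), a bounded definable curve $y$ either vanishes for small $e$ or satisfies
\begin{align}
y(e)=y_0e^q+o(e^q),\qquad e\,y'(e)=q\,y_0e^q+o(e^q), \label{eq:puiseux}
\end{align}
with $y_0\ne0$ and $q\ge0$. Taking $y=x_j$ shows that $\xi_j\to0$. For $y=V(x_j)$ we have $q=1$ and $y_0\ge1$, so that
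\begin{align*}
\nabla V(x_j)\cdot\xi_j=3e\,y'=(3y_0+o(1))\,e\ge2e.
\end{align*}
For $y=x_i-x_j$, equation \eqref{eq:puiseux} gives $|ey'|\le3|y|$ if $q\le2$, and $|ey'|=o(e^2)$ if $q>2$. In both cases $|\xi_i-\xi_j|\le9(|y|+e^2)$. This proves the claim.

Now let $r(e)$ be the infimum of those $a\in(0,1]$ for which every configuration in $Z_e$ has $e$-admissible vectors of norm at most $a$. Put $r(e)=1$ if there is no such $a$. The function $r$ is definable, so it has a limit at $0$. Suppose that the limit exceeds some $a>0$. Then for all small $e$ there is a configuration in $Z_e$ without admissible vectors of norm at most $a$. By (D1) it can be chosen definably, which contradicts the claim.

Thus $r(e)\to0$, and (D3) gives a $\delta'>0$ such that $r(e)<e^{\delta'}$ for small $e$. We take the least $\delta'$ over the cubes and apply \eqref{eq:glue} with $a=e^{\delta'}$. The first assertion follows for any $\delta\in(0,\min\{\delta',\frac12\})$.

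Under the growth condition one cube suffices, and every point of $Z_e$ lies within $Ce^{1/p}$ of $u^*$. Applying \eqref{eq:puiseux} to $y=x_j-u^*$ gives $\xi_j=O(e^{1/p})$. The same contradiction then shows that $r(e)/e^{\delta'}\to0$ for every rational $\delta'\in(0,1/p)$.
\end{proof}

\textbf{Remark:} If the Lipschitz condition is dropped, Theorem~\ref{thm:field} says that $\|\grad V\|\ge e^{1-\delta}$ on the band. This is the classical \L{}ojasiewicz inequality.

\subsection{Convergence rate}

We allow any step sizes such that
\begin{align}
1\le\tau_k\le k+3\ \text{ for all }k,\qquad
\tau_k=\frac{k+3}{\log(k+3)}\ \text{ for }4^j\le k<2\cdot4^j,\quad j=0,1,\dots \label{eq:rule}
\end{align}
This includes the default sequence of Algorithm~\ref{alg}.

\begin{theorem}\label{thm:main}
Let $V$ be an analytic energy satisfying the assumptions of section 2, and let the step sizes satisfy \eqref{eq:rule}.
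\begin{enumerate}
\item[(i)] The iterates of Algorithm~\ref{alg} satisfy $\sum_kd(u^k,u^{k+1})<\infty$ and converge to a critical point $u^*$. There is a $\beta>2$ such that
\begin{align*}
V(u^k)-V(u^*)=O(k^{-\beta}),\qquad d(u^k,u^*)=O(k^{1-\beta/2}).
\end{align*}
\item[(ii)] If $V-V(u^*)\ge\mu\,d(\cdot,u^*)^p$ near $u^*$, with $\mu>0$ and $p>2$, then (i) holds for every $\beta\in(2,2p/(p-2))$.
\item[(iii)] If $\|\grad V\|^2\ge\mu\,|V-V(u^*)|$ near $u^*$, with $\mu>0$, and the steps left free by \eqref{eq:rule} equal $1$, then $V(u^k)-V(u^*)=O(\rho^k)$ for some $\rho<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The energies decrease to a limit $V^*$. Put $e_k=V(u^k)-V^*$. If some $e_k$ vanishes, all later increments vanish, and the claims follow from \eqref{eq:gradbound}. Assume therefore that $e_k>0$ for all $k$.

Apply Theorem~\ref{thm:field} with $\cK=\cS$. For large $k$, use Proposition~\ref{prop:band} with $c=V(u^k)$, $e=e_k/2$ and $a=e^\delta$. It shows that the error $e_k$ is halved by
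\begin{align}
C\Big(\tau+\frac{e_k^{2\delta-1}}{\tau}\Big) \label{eq:halve}
\end{align}
sweeps with step sizes in $[\tau,2\tau]$, for any $\tau\ge1$.

Fix $\beta$ with $2<\beta<2/(1-2\delta)$. Let $l=4^j$ be large, and put $\tau=\tau_l$. For $l\le k<2l$, the steps lie in $[\tau,2\tau]$. As long as $e_k\ge l^{-\beta}$, we have $e_k^{2\delta-1}\le l^{\beta(1-2\delta)}\le\tau^2$, so a halving takes at most $Cl/\log l$ sweeps. For large $l$, these $l$ sweeps leave room for $\lceil2\beta\rceil$ halvings. Hence
\begin{align*}
e_{4l}\le e_{2l}\le\max\{4^{-\beta}e_l,\ l^{-\beta}\}.
\end{align*}
It follows that $l^\beta e_l$ is bounded along the powers of $4$. By monotonicity, $e_k=O(k^{-\beta})$.

For any $l\ge1$, equations \eqref{eq:gradbound} and \eqref{eq:diss} and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_{k=l}^{2l-1}d(u^k,u^{k+1})\le C\sum_{k=l}^{2l-1}\|\eta^k\|\le C\sqrt{l\,(2l+3)\,e_l}=O(l^{1-\beta/2}).
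\end{align*}
Since $\beta>2$, we may sum over dyadic blocks. The sequence thus has finite length, and it converges at the stated rate to a point $u^*$ with $V(u^*)=V^*$. As $\eta^k\to0$, equation \eqref{eq:gradbound} shows that $\grad V(u^*)=0$. This proves (i).

Each atom of a half-step state is an atom of one of the iterates in the sweeps concerned. These states therefore also converge to $u^*$. For large $k$ we may thus take $\cK$ to be a small neighbourhood of $u^*$, and the last assertion of Theorem~\ref{thm:field} gives (ii).

Finally, under the assumptions of (iii), a late sweep with $\tau_k=1$ satisfies
\begin{align*}
\mu e_k\le\|\grad V(u^k)\|^2\le C\|\eta^k\|^2=C(e_k-e_{k+1}).
\end{align*}
For large $k$, at least a quarter of the first $k$ sweeps have unit step size. This proves (iii).
\end{proof}

\textbf{Remark:} Every strict local minimizer of an analytic function satisfies the hypothesis of (ii) for some $p$. The exponent $2p/(p-2)$ is the one found in \cite{adr} for Nesterov's differential equation, under convexity and a flatness condition. The hypothesis of (iii) holds when the Hessian at $u^*$ is nonsingular. One sequence of steps can thus accelerate the degenerate cases and keep linear convergence in the nondegenerate ones.

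\subsection{Non-asymptotic bounds}

In imaging, the energy depends on data $s$. The constants in Theorem~\ref{thm:main} need not be uniform in $s$, because critical values may collide as $s$ varies. The next bound is uniform. By a \emph{round} we mean $T$ sweeps with step size $T/\log T$, followed by $T$ sweeps with step size $1$.

\begin{theorem}\label{thm:uniform}
Let $V_s$ be energies of the form \eqref{eq:energy} on one consistently ordered graph, with terms that are jointly analytic in $u$ and in a parameter $s$ from an analytic manifold. Let $\Sigma$ be a compact set of parameters and let $\cK\subset M$ be compact. There are constants $C$ and $T_0$ such that the following holds for all integers $T\ge T_0$, all $s\in\Sigma$ and all $u^0$ with $\{V_s\le V_s(u^0)\}\subset\cK$. Within $C\log^2T$ rounds, some iterate satisfies
\begin{align*}
\|\grad V_s(u^k)\|\le C\,T^{-3/2}\log T .
\end{align*}
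\end{theorem}
\begin{proof}
The constants of section 3.1 and of Proposition~\ref{prop:select} are uniform in $s$ and $u^0$. By a finite covering, we may assume that $\Sigma$ is a cube in a chart. Fix one of the cubes $Q$ covering $\cK$, and let $0<e\le e_0\le\frac12$. Call a level $c$ \emph{bad} if some configuration in $Q\cap\{c-e\le V_s\le c\}$ has no $e$-admissible vectors of norm at most $1$.

The set of triples $(s,e,c)$ with $c$ bad is definable. By (D1), we can choose such a configuration $(x_j)$ definably in $(s,e,c)$. By (D2), the bad levels for given $(s,e)$ form a bounded number of points and open intervals $U$ with the following property: the coordinates of all $x_j$ and $x_i-x_j$, and the functions $V_s(x_j)-c$, are $C^1$ and monotone in $c\in U$. With primes denoting derivatives in $c$, monotonicity gives
\begin{align*}
\int_U|x_j'|\le C,\qquad \int_U\big|(V_s(x_j)-c)'\big|\le e,\qquad
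\int_U\frac{|x_i'-x_j'|}{|x_i-x_j|+e^2}\le C\log\frac1e .
\end{align*}
For the last bound, estimate the integrand by the sum of $|y'|/(|y|+e^2)$ over the coordinates $y$ of $x_i-x_j$.

At each $c\in U$, the vectors $\xi_j=3e\,x_j'$ violate either $|\xi_j|\le1$ or one of the conditions \eqref{eq:adm}. So for some indices, the first integrand exceeds $1/(3e)$, or the second exceeds $1/3$, or the third exceeds $3/e$. By Markov's inequality, $U$ has length at most $Ce\log(1/e)$.

Let $\cB(s,e)$ be the set of levels that are bad for some cube. It consists of at most $C$ points and intervals, of total length at most $Ce\log(1/e)$. For $c\notin\cB(s,e)$, we obtain from \eqref{eq:glue} a field for the band $\{c-e\le V_s\le c\}$, with $\|X\|\le b$.

Put $\tau=T/\log T$, and consider a round that starts at level $c$ and lowers the energy by $D$. Let $e$ be a power of $2$ in $[\tau^{-2},e_0]$. If $c\notin\cB(s,e)$ and $T_0$ is large, Proposition~\ref{prop:band} gives $D>e$. Hence all rounds with $e/2<D\le e$ start in $\cB(s,e)$. Their starting levels are more than $e/2$ apart, so there are at most $C\log T$ of them. There are $O(\log T)$ values of $e$, and only a bounded number of rounds have $D>e_0/2$.

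Thus one of the first $C\log^2T$ rounds has $D\le\tau^{-2}$. One of its sweeps with unit step size has $\|\eta^k\|^2\le\tau^{-2}/T$, and \eqref{eq:gradbound} completes the proof.
\end{proof}

A gradient of size $\varepsilon$ is therefore reached in $O(\varepsilon^{-2/3})$ sweeps, up to logarithms, whatever the data. The constant may grow quickly with $N$. Our last theorem has a weaker exponent, but avoids this growth and needs no analyticity.

\begin{theorem}\label{thm:c3}
Under the assumptions of section 2, there are constants $C$ and $K_0$ such that the following holds for every integer $K\ge K_0$. Let $\Delta=V(u^0)-\min V$, and use the constant step size $\tau_k=K$. The first $h+K+\Delta K^7$ sweeps contain a window with $V(z_0)-V(z_{2K})\le K^{-6}$. For any such window, the point
\begin{align*}
\bar u=\exp_{z_0}\Big(\sum_{t=0}^{2K}w_t\exp_{z_0}^{-1}z_t\Big)
\end{align*}
satisfies $\|\grad V(\bar u)\|\le CK^{-4}$.

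If all factors are the same compact manifold with the same retraction, then $C$ and $K_0$ depend only on these, on the maximal degree of the graph, and on a bound for the $C^3$ norms of the terms of \eqref{eq:energy}.
\end{theorem}
\begin{proof}
The sweeps contain $\lfloor\Delta K^6\rfloor+1$ successive windows, so one of them lowers the energy by at most $K^{-6}$. In such a window $\sigma\le K^{-3}$, and Proposition~\ref{prop:reverse} gives $d(z_0,z_t)\le C\sum_{t'}\sigma_{t'}\le CK^{-2}$. For large $K_0$, the window thus lies in a convex normal ball about $z_0$ of fixed radius.

Put $x_t=\exp_{z_0}^{-1}z_t$, $\bar x=\sum_tw_tx_t$ and $W=V\circ\exp_{z_0}$. For a unit vector $\xi\in T_{z_0}M$, the field $X(\exp_{z_0}x)=d\exp_{z_0}|_x\,\xi$ is $C$-Lipschitz and bounded by $C$ on the ball. Applying Proposition~\ref{prop:balance} for every $\xi$ gives
\begin{align*}
\Big\|\sum_tw_t\nabla W(x_t)\Big\|\le C\Big(\frac\sigma K+\sigma^2\Big)\le CK^{-4}.
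\end{align*}
When $\nabla W$ is expanded about $\bar x$, the linear terms cancel in this sum. The sum therefore differs from $\nabla W(\bar x)$ by at most $C\max_t\|x_t-\bar x\|^2\le CK^{-4}$. Finally, $\|\grad V(\bar u)\|\le C\|\nabla W(\bar x)\|$.

For the last assertion, note that Proposition~\ref{prop:reverse} concerns a single atom, and that Proposition~\ref{prop:balance} only combines its bounds in the product norm. The map $\exp_{z_0}$ and the field $X$ act atom by atom. The third derivative of $W$ in a direction $v$ is bounded by
\begin{align*}
C\sum_i\|v_i\|^3+C\sum_{\{i,j\}\in\mathcal E}(\|v_i\|+\|v_j\|)^3\le C\|v\|^3 ,
\end{align*}
where the last constant involves the maximal degree. None of these constants depends on $N$.
\end{proof}

Taking $K$ of order $\varepsilon^{-1/4}$ gives a gradient of size $\varepsilon$ after $h+O(\varepsilon^{-1/4}+\Delta\varepsilon^{-7/4})$ sweeps.

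\section{Examples}

We first use polynomial energies to show what cannot be improved, and then turn to the two imaging problems of \cite{ceor}.

\subsection{Polynomial energies}

In this subsection the atoms are real numbers, $\phi_x(\eta)=x+\eta$, and $p\ge4$ is even. Step sizes may be any positive numbers, and the constants depend only on $p$.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] Let $V=y^p$. Suppose that $t_k=\sum_{j<k}\tau_j\to\infty$ and $\tau_k=o(t_k)$. For small $y^0>0$ and large $k$, the energy $V(y^k)$ lies between two positive multiples of $t_k^{-p/(p-2)}$.
\item[(b)] Let $V=(x_1-x_2)^2+x_1^p+x_2^p$, and start at $(\rho,\rho)$, $\rho>0$, with energy $e=2\rho^p$. For any step sizes, halving the energy takes at least $e^{1/p-1/2}/C$ sweeps.
\item[(c)] Let $V=\frac12(x_1+x_2+x_3)^2+x_1^p+x_2^p+x_3^p$, and start at $(\rho,-\rho,0)$, $\rho>0$, with energy $e=2\rho^p$. For any step sizes, halving the energy takes at least $e^{2/p-1}/C$ sweeps.
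\end{enumerate}
\end{proposition}
\begin{proof}
(a) Consider a step from $y>0$ to $y'$ with $p\tau y^{p-2}\le\frac12$. Since $|y'|\le y$, the difference quotient of $V$ is at most $py^{p-1}$ in modulus. Hence $y'\ge y/2$, and so the quotient is at least $y^{p-1}$. It follows that
\begin{align*}
\tau\le (y')^{2-p}-y^{2-p}\le C\tau.
\end{align*}
If $(y^0)^{2-p}\ge\sup_k(2p\tau_k-t_k)$, induction shows that this applies at every step. Summation gives the claim.

In (b) and (c), halving the energy requires some coordinate to move by at least $e^{1/p}/C$.

(b) All intermediate states satisfy $|x_1-x_2|\le\sqrt e$. Thus a sweep moves each coordinate by at most $2\sqrt e$.

(c) Let $S_i$ be the sum of the coordinates after the first $i$ updates of a sweep. The scheme reads
\begin{align*}
-\eta_i/\tau=\tfrac12(S_{i-1}+S_i)+q_i,\qquad |q_i|\le p\,e^{1-1/p}.
\end{align*}
Subtracting consecutive equations gives $|\eta_i+\eta_{i+1}|\le C|\eta|/\tau+Ce^{1-1/p}$ for $i=1,2$. Trivially, $|\eta_i+\eta_{i+1}|\le2|\eta|$ as well. By \eqref{eq:diss}, $\min\{|\eta|,|\eta|/\tau\}$ is at most the square root of the energy lost in the sweep. After $k\ge1$ sweeps, $x_1+x_2$ and $x_2+x_3$ have therefore moved by at most
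\begin{align*}
C\big(\sqrt{ke}+ke^{1-1/p}\big).
\end{align*}
Since $|x_1+x_2+x_3|\le\sqrt{2e}$, the same bound holds for each coordinate, and the claim follows.
\end{proof}

By (a), steps bounded above and below give the exponent $p/(p-2)$, which tends to $1$ as $p$ grows. The rule \eqref{eq:rule} gives every exponent below twice this value, and none above it. Part (ii) of Theorem~\ref{thm:main} is thus sharp, and no single $\beta>2$ serves all energies.

With the best $\tau$, the halving time \eqref{eq:halve} is $O(e^{\delta-1/2})$. By (b), no choice of step sizes replaces $\frac12$ by a smaller number for all analytic energies. The graph in (c) is a triangle, which has no consistent ordering. For large $p$, this example shows that \eqref{eq:halve} fails without the ordering assumption.

\subsection{Manifold valued imaging}

Let $\mathcal E$ be the nearest neighbour edges of a pixel grid, numbered row by row, and let $s$ be the input image.

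\subsubsection{InSAR image denoising}

Here the atoms are angles, and we consider
\begin{align*}
V_s(u)=\sum_i\big(1-\cos(u_i-s_i)\big)+\lambda\sum_{\{i,j\}\in\mathcal E}\psi\big(2-2\cos(u_i-u_j)\big),
\end{align*}
with $\psi$ analytic near $[0,4]$. The choice $\psi(t)=\sqrt{\kappa^2+t}$, $\kappa>0$, is a smoothed total variation based on the chordal distance. The energy is non-convex, the manifold is compact, and Algorithm~\ref{alg} is the derivative-free algorithm of \cite{ceor} with new step sizes. Theorem~\ref{thm:main} holds for every interferogram and every starting point. Theorem~\ref{thm:uniform} holds uniformly over all interferograms of a given size, and the constants $C$ and $K_0$ in Theorem~\ref{thm:c3} do not depend on the size.

\subsubsection{DTI image denoising}

Here the atoms lie in $\mathrm{Sym}^+(3)$ with the affine invariant metric, for which $d(A,B)^2=\|\log(A^{-1/2}BA^{-1/2})\|_F^2$ is analytic. For $\lambda>0$, consider
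\begin{align*}
V_s(u)=\frac12\sum_i d(u_i,s_i)^2+\lambda\sum_{\{i,j\}\in\mathcal E}\psi\big(d(u_i,u_j)^2\big),
\end{align*}
with $\psi$ analytic near $[0,\infty)$ and non-negative there. This covers smoothed total variation as well as non-convex penalties such as $\psi(t)=\log(1+t/\kappa^2)$. The sublevel sets are compact, and the retraction $\phi_A(Y)=A+Y+\frac12YA^{-1}Y$ used in \cite{ceor} is defined for all $Y$. Theorems~\ref{thm:main}--\ref{thm:c3} therefore apply, with (P) or (S) on each six-dimensional atom.

\section{Conclusion and outlook}

We have given a step size rule under which the Itoh--Abe discrete Riemannian gradient method converges faster than $1/k^2$ on consistently ordered analytic energies, with no convexity assumption. For this class of energies, it answers the questions on rates and step sizes raised in \cite{ceor}. Unconditional dissipation is what permits the steps to grow, and Theorem~\ref{thm:field} supplies the geometric information that usually comes from convexity.

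Several questions remain. The results do not cover unsmoothed total variation, so they do not explain the measurements in \cite{ceor}, where decreasing the step size helped. The limit in Theorem~\ref{thm:main} is a critical point, and we have not shown that it is a local minimizer for typical initial data. The constants in Theorems~\ref{thm:main} and~\ref{thm:uniform} are not explicit, and the rule has not been tested numerically. Finally, it would be of interest to know whether growing steps double the exponent given by the classical \L{}ojasiewicz inequality at every critical point, including non-isolated ones.

\end{document}
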